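# Sparsity, Consistency, and Convergence Rates of the Relevance Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relevance vector machine is known empirically to predict well with few kernel functions. Neither property has been explained asymptotically, since the method fits as many hyperparameters as there are observations. We prove both for regression with a Gaussian kernel in dimension $d$, with no hyperprior and with the noise variance learned from the evidence. The proof rests on a geometric property of local evidence maxima: the squared distances between the whitened active columns form a Euclidean metric. At a fixed bandwidth, every local maximum that is at least as likely as the empty model has at most of order $n^{d/(d+1)}(\log n)^d$ relevance vectors. Its truncated posterior mean is consistent for every bounded regression function. Local maxima that also match the best single-variance model obey explicit rates, stated here up to logarithms. For analytic targets, they have risk $1/n$ and polylogarithmically many relevance vectors. For Hölder smoothness $\beta$, a suitable bandwidth gives the minimax risk $n^{-2\beta/(2\beta+d)}$. At a fixed bandwidth, the worst-case risk is $n^{-2\beta/(2\beta+d+1)}$ and the worst-case number of relevance vectors is $n^{d/(2\beta+d+1)}$, and we prove matching lower bounds for both.

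## I. Introduction

The relevance vector machine (RVM) [1] predicts with a kernel expansion centered at the $n$ training inputs. Each coefficient has its own prior variance. These variances and the noise variance are chosen by maximizing the marginal likelihood, or evidence. The inputs whose variance remains positive are the relevance vectors. The method was proposed as a way to obtain the accuracy of the support vector machine with far fewer kernels. For support vector machines, nearly optimal regression rates are known [2], and the number of support vectors in noisy classification grows linearly in $n$ [3]. For the RVM it has remained open, as far as we know, whether the predictor is consistent and whether the number of relevance vectors is $o(n)$.

Earlier analyses of the evidence do not answer these questions. Faul and Tipping [4] described its dependence on a single variance and computed its Hessian. Wipf and Rao [5] bounded the support of a local maximum by the number of observations, which is vacuous when there is one column per observation. Yee and Atchadé [6] treated orthogonal designs with known noise variance. There each irrelevant column survives with probability about $0.32$, so evidence maximization alone does not give a sublinear support. They left nonorthogonal designs open. Xiao and Slock [7] characterized regular stationary points for designs with independent Gaussian entries. The closest statistical result is that of Fang and Ghosh [8], who proved in-sample posterior contraction for a hierarchical variant with global-local priors. They assume a sparse true expansion and a kernel matrix of bounded condition number. The latter fails when the inputs fill a fixed domain.

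Two neighboring theories are better developed. Gaussian process regression with a few hyperparameters has known rates [9], [10], and we use its approximation techniques. The nonparametric maximum likelihood estimator of a Gaussian mixture selects a small support without any penalty [11], [12]. That estimator solves a convex problem, whereas the RVM objective is nonconvex and is optimized only locally.

The main obstacle is that nothing constrains the hyperparameters. The kernel matrix is invertible, so large variances can interpolate the noise, while many small variances can remain active at almost no cost in evidence. We exclude the second possibility through the Hessian, which prevents many well-separated active columns from lying near a low-dimensional subspace. Gaussian kernel columns do lie near such subspaces. A large active set therefore forces many columns to become nearly equal or nearly zero after whitening. A determinant bound for the random inputs then shows that this has a large cost in the log-determinant term of the evidence. The same bound excludes interpolation.

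We obtain three results. First, we bound the number of relevance vectors at every local maximum with reasonable evidence (Theorem 1). Second, we show that all these local maxima consistently estimate the regression function and the noise variance (Theorem 2). Third, we derive convergence rates, and at a fixed bandwidth we determine the exact exponents of the risk and of the number of relevance vectors (Theorems 3 and 4). No result requires global optimization. The statements concern exact local maxima and not the trajectory of an algorithm.

*Notation:* Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. For a function $g$, $\mathbf g$ is its vector of values at the inputs, $\|g\|_\mu$ is its $L^2(\mu)$ norm, and $\|g\|_\infty$ is its supremum norm on $[0,1]^d$. For an index set $T$, $\mathbf K_T$ is the column submatrix and $\mathbf K_{TT}$ the principal submatrix of $\mathbf K$. We put
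$$\ell=\log n,\qquad \kappa=(d+1)(d+2).$$
Positive constants $c,C$, and those implied by $\lesssim$, depend only on the fixed parameters of the statement. These include the bandwidth only when it is declared fixed. Throughout, $n$ is sufficiently large, and "with high probability" means with probability tending to one.

## II. Problem Formulation and Local Maxima of the Evidence

This section defines the estimator and the local maxima under study, and then states the geometric property on which the analysis rests.

### A. Regression Model

We observe
$$y_i=f(\mathbf x_i)+v_i,\qquad 1\le i\le n,$$
where the inputs $\mathbf x_i\sim\mu$ and the errors $v_i\sim\mathcal N(0,\sigma_0^2)$ are all independent and $\sigma_0>0$. The kernel is $k(\mathbf x,\mathbf z)=\exp(-\|\mathbf x-\mathbf z\|^2/2h^2)$. The kernel matrix $\mathbf K=(k(\mathbf x_i,\mathbf x_j))$ has columns $\mathbf k_j$ and is almost surely invertible.

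**Assumption 1 (Design, target, and bandwidth).** The law $\mu$ is supported on $[0,1]^d$ and has a density $\mu'\le\bar\mu$. The function $f$ is measurable with $\|f\|_\infty\le M$. The bandwidth $h=h_n$ is deterministic and satisfies $\ell^\kappa/n\le h^d\le1$.

No lower bound on the density is needed. A fixed bandwidth larger than one is covered by rescaling the inputs.

### B. Evidence Objective and Optimality Conditions

The working model is $\mathbf y\mid\mathbf w\sim\mathcal N(\mathbf K\mathbf w,\tau\mathbf I)$ with $\mathbf w\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ and $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$. We use no intercept column. Maximizing the evidence means minimizing
$$\mathcal L(\boldsymbol\gamma,\tau)=\log\det\boldsymbol\Sigma+\mathbf y^{\mathsf T}\mathbf Q\mathbf y,\qquad \boldsymbol\Sigma=\tau\mathbf I+\mathbf K\boldsymbol\Gamma\mathbf K,\qquad \mathbf Q=\boldsymbol\Sigma^{-1},$$
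over $\boldsymbol\gamma\in[0,\infty)^n$ and $\tau>0$.

The relevance vectors are indexed by $\mathcal S=\{j:\gamma_j>0\}$, and $s=|\mathcal S|$. Put $p_j=\mathbf k_j^{\mathsf T}\mathbf Q\mathbf y$ and $G_{ij}=\mathbf k_i^{\mathsf T}\mathbf Q\mathbf k_j$. The posterior mean and its risk are
$$\hat f=\sum_{j\in\mathcal S}\gamma_jp_j\,k(\cdot,\mathbf x_j),\qquad \mathcal R=\big\|[\hat f]_M-f\big\|_\mu^2,$$
where $[\cdot]_M$ denotes truncation to $[-M,M]$. Truncation is applied only to predictions and plays no part in training.

Differentiation gives the known formulas [4], [7]
$$\partial_{\gamma_j}\mathcal L=G_{jj}-p_j^2,\qquad \partial_{\gamma_i}\partial_{\gamma_j}\mathcal L=2p_ip_jG_{ij}-G_{ij}^2. \tag{1}$$
At a local minimizer, therefore,
$$p_j^2\le G_{jj}\ \text{ for all } j,\qquad p_j^2=G_{jj}\ \text{ for } j\in\mathcal S. \tag{2}$$
Define
$$\mathbf W=\tau\mathbf Q,\qquad B=-\log\det\mathbf W.$$
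Then $\mathbf 0\prec\mathbf W\preceq\mathbf I$ and $\hat{\mathbf f}=(\mathbf I-\mathbf W)\mathbf y$. The quantity $B\ge0$ is the complexity term of the evidence.

Call $(\boldsymbol\gamma,\tau)$ *normalized* if $\mathbf y^{\mathsf T}\mathbf Q\mathbf y=n$. On each ray $\{(t\boldsymbol\gamma,t\tau):t>0\}$, the normalized point is the unique stationary point and the minimizer of $\mathcal L$. Hence every local minimizer is normalized. At a normalized point,
$$n\tau=\mathbf y^{\mathsf T}\mathbf W\mathbf y,\qquad \mathcal L=n\log\tau+B+n. \tag{3}$$

### C. Admissible and Competitive Points

We classify local minimizers by comparison with the empty model and with the models having one common prior variance. Let
$$\mathcal L_0=\min_{\tau>0}\mathcal L(\mathbf 0,\tau),\qquad \mathcal L_{\rm iso}=\inf_{t\ge0,\ \tau>0}\mathcal L(t\mathbf 1,\tau).$$

**Definition 1.** Fix a constant $A\ge0$. A local minimizer of $\mathcal L$ is *admissible* if $\mathcal L\le\mathcal L_0+An$. It is *competitive* if $\mathcal L\le\mathcal L_{\rm iso}$.

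Global minimizers are competitive, and competitive points are admissible. Any local minimizer reached by descent from the empty model is admissible. One reached from the best common-variance model is competitive. By (3), finding that starting point is a one-dimensional search.

### D. Geometry of the Active Columns

For $j\in\mathcal S$, let $\mathbf b_j=\mathbf Q^{1/2}\mathbf k_j/p_j$. By (2), these are unit vectors at a local minimizer. Put $\Delta_{ij}=\frac12\|\mathbf b_i-\mathbf b_j\|^2$.

**Proposition 1 (Active-column geometry).** At every local minimizer of $\mathcal L$:

(a) There are points $\mathbf z_j$ in a Euclidean space such that $\|\mathbf z_i-\mathbf z_j\|=\sqrt2\,\Delta_{ij}$ for $i,j\in\mathcal S$.

(b) If $T\subseteq\mathcal S$ and $\Delta_{ij}\ge\delta>0$ for all distinct $i,j\in T$, then
$$\Big\|\sum_{j\in T}a_j\mathbf b_j\Big\|^2\ge\frac{\delta}{6|T|}\|\mathbf a\|^2\qquad\text{whenever }\sum_{j\in T}a_j=0. \tag{4}$$

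*Proof:* See Appendix A.

The proposition is deterministic and holds for any dictionary with nonzero columns. By part (a), the squared distances obey the triangle inequality, so no three of the $\mathbf b_j$ form an obtuse triangle. By part (b), a near affine dependence among many active columns requires two of them to be nearly equal.

## III. Number of Relevance Vectors

For $L\ge1$, define
$$N_L=\big(L+\sqrt L/h\big)^d.$$
Up to a constant, $N_L$ bounds the numerical rank of $\mathbf K$ at precision $e^{-L}$ when $L\gtrsim\ell$. The next theorem controls $s$ by this rank and by the complexity term.

**Theorem 1 (Sparsity).** Under Assumption 1 there is a constant $C_1$ such that, with high probability, the following hold. A global minimizer of $\mathcal L$ exists. Every admissible point satisfies $\sigma_0^2/4\le\tau\le C$, $B\lesssim n$, and
$$s\lesssim N_L+\frac{\ell^dB}{L}\qquad\text{for all }L\ge C_1\ell. \tag{5}$$
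In particular, $s\lesssim n/\ell^2$. If $h$ is fixed, then
$$s\lesssim\ell^d(1+B)^{d/(d+1)}\lesssim\ell^d\,n^{d/(d+1)}. \tag{6}$$

*Proof:* See Appendices B and C.

The theorem counts the variances that are exactly nonzero, without a pruning threshold, and it requires no smoothness of $f$. It also shows that the learned noise variance does not collapse, although no floor is imposed on it.

## IV. Consistency

Sparsity limits how much noise the RVM can fit. The inequalities in (2) limit how much signal it can leave in the residual. Together they give consistency.

**Theorem 2 (Consistency).** Fix $\mu$ and $f$, and let $(h_n)$ be any sequence for which Assumption 1 holds. For every $\epsilon>0$, with high probability, every admissible point satisfies
$$\mathcal R\le\epsilon,\qquad |\tau-\sigma_0^2|\le\epsilon.$$

*Proof:* See Appendix D.

The conclusion holds simultaneously for all admissible points. The rule that selects among them may therefore depend on the data in an arbitrary way.

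## V. Convergence Rates

We now quantify the risk of competitive points. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. For $\beta>0$, let $\mathcal F_\beta$ be the ball of radius $M$ in the Hölder space $C^\beta([0,1]^d)$.

### A. Oracle Inequality

**Proposition 2 (Oracle inequality).** Let Assumption 1 hold, let $u=u_n\in\mathcal H$ be deterministic, and put $\Lambda=C_1\ell+\log(1+\|u\|_{\mathcal H})$. With high probability, every competitive point satisfies
$$n\mathcal R+B+s\ell\ \lesssim\ n\|f-u\|_\infty^2+\Lambda N_\Lambda+\ell^\kappa h^{-d}. \tag{7}$$

*Proof:* See Appendix E.

The norm of $u$ enters only through its logarithm. The constants and probabilities in Theorem 1 and Proposition 2 are uniform in $f$ and $u$, so these functions may depend on $n$.

### B. Upper Bounds

**Theorem 3 (Rates).** Under Assumption 1, with high probability, every competitive point satisfies the following.

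(a) If $f\in\mathcal F_\beta$ and $h=n^{-1/(2\beta+d)}$, then
$$\mathcal R\lesssim\ell^\kappa n^{-2\beta/(2\beta+d)},\qquad s\lesssim\ell^\kappa n^{d/(2\beta+d)}.$$

(b) If $f\in\mathcal F_\beta$ and $h$ is fixed, then
$$\mathcal R\lesssim\ell^\kappa n^{-2\beta/(2\beta+d+1)},\qquad s\lesssim\ell^\kappa n^{d/(2\beta+d+1)}.$$

(c) If $f$ is a fixed function that is real analytic on a neighborhood of $[0,1]^d$, and $h$ is fixed, then
$$\mathcal R\lesssim\ell^\kappa/n,\qquad s\lesssim\ell^\kappa.$$

*Proof:* See Appendix E.

The rate in (a) is minimax up to logarithms [13]. Part (c) covers targets such as the sinc function, on which the sparsity of the RVM is usually demonstrated.

### C. Lower Bounds at a Fixed Bandwidth

The exponents in Theorem 3(b) cannot be improved.

**Theorem 4 (Matching lower bounds).** Let $\mu$ be uniform on $[0,1]^d$, and fix $h\in(0,1]$ and $\beta>0$. There are deterministic sequences $f_n,g_n\in\mathcal F_\beta$ such that, with high probability, every competitive point satisfies
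$$\mathcal R\ge\ell^{-C}n^{-2\beta/(2\beta+d+1)}\quad\text{if } f=f_n,\qquad\quad s\ge\ell^{-C}n^{d/(2\beta+d+1)}\quad\text{if } f=g_n.$$

*Proof:* See Appendix E.

At a fixed bandwidth the RVM thus has the minimax rate of dimension $d+1$. It falls short of the optimal rate because it keeps too few kernels, even at the global evidence maximum. Letting $\beta\downarrow0$ also shows that the exponent $d/(d+1)$ in (6) is optimal over bounded targets.

## VI. Conclusion

With a Gaussian kernel, the relevance vector machine is sparse and consistent at every admissible local maximum of the evidence. At competitive maxima it is nearly minimax for a suitable bandwidth, and its fixed-bandwidth exponents are now determined. The sparsity comes from the second-order optimality condition combined with the low numerical rank of the kernel. We have not optimized the logarithmic factors. Kernels of finite smoothness, classification, and selection of the bandwidth by the evidence are not covered.

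## Appendix A: Geometry of the Active Columns

This appendix proves Proposition 1.

Let $R_{ij}=\mathbf b_i^{\mathsf T}\mathbf b_j=G_{ij}/(p_ip_j)=1-\Delta_{ij}$ for $i,j\in\mathcal S$. At a local minimizer, the Hessian (1) restricted to $\mathcal S$ is positive semidefinite. Dividing its $(i,j)$ entry by $p_i^2p_j^2$ preserves this property and gives
$$2\mathbf R-\mathbf R\circ\mathbf R=\mathbf 1\mathbf 1^{\mathsf T}-\boldsymbol\Delta\circ\boldsymbol\Delta\succeq\mathbf 0.$$
This is the Gram matrix of unit vectors $\mathbf z_j$, and $\|\mathbf z_i-\mathbf z_j\|^2=2\Delta_{ij}^2$. This proves (a).

Part (b) follows from an eigenvalue bound for Euclidean distance matrices of the type studied by Schoenberg [14] and Ball [15]. We give a direct proof. Let $\boldsymbol\xi$ be a standard Gaussian vector and $t_j=\boldsymbol\xi^{\mathsf T}\mathbf z_j$, so that $\Delta_{ij}=\frac{\sqrt\pi}2\mathbb E|t_i-t_j|$. Put $F(t)=\sum_{j\in T}a_j1\{t_j\le t\}$. Since $\sum_ja_j=0$ and $|t_i-t_j|=\int(1\{t_i\le t\}-1\{t_j\le t\})^2dt$,
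$$\Big\|\sum_ja_j\mathbf b_j\Big\|^2=-\sum_{i,j}a_ia_j\Delta_{ij}=\sqrt\pi\,\mathbb E\int F(t)^2dt.$$

Let $\eta_j=\min_{i\in T\setminus\{j\}}|t_i-t_j|$. The intervals $(t_j-\eta_j/2,\,t_j+\eta_j/2)$ are disjoint. On the $j$th interval, $F$ is constant except for a jump of size $a_j$ at the midpoint. Hence $\int F^2\ge\frac14\sum_j\eta_ja_j^2$.

The density of $t_i-t_j$ is at most $1/(2\sqrt\pi\delta)$. By a union bound, $\eta_j\ge\sqrt\pi\delta/(2|T|)$ with probability at least $1/2$. Thus $\mathbb E\eta_j\ge\sqrt\pi\delta/(4|T|)$, and (4) follows because $\pi/16>1/6$. ∎

## Appendix B: Properties of the Random Sample

We use two standard facts from [16, Theorems 9.4, 9.5, and 11.2].

First, let $\mathcal V$ be a linear space of functions of dimension $r$. For every probability measure $\nu$ and every $0<\rho\le M/4$, the $L^2(\nu)$ covering number of $\{[g]_M:g\in\mathcal V\}$ at radius $\rho$ satisfies
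$$\log\mathcal N(\rho)\le C(r+1)\log(M/\rho). \tag{8}$$

Second, consider a class of functions bounded by $2M$ whose covering numbers are at most $\mathcal N(\cdot)$ for every $\nu$. Let $\|\cdot\|_m$ be the empirical $L^2$ norm on $m$ independent draws from $\mu$. Then
$$\Pr\big(\exists g:\ \|g\|_\mu>2\|g\|_m+\rho\big)\le3\,\mathcal N(c\rho)\,e^{-cm\rho^2/M^2}. \tag{9}$$

**Lemma 1 (Sample properties).** With high probability, $\sigma_0^2n/2\le\|\mathbf v\|^2\le2\sigma_0^2n$, and the following hold for all $T\subseteq\{1,\dots,n\}$.

- **(P1)** $\log\det\mathbf K_{TT}\ge-C_0|T|^{1+1/d}\ell$, for a constant $C_0$.
- **(P2)** If $|T|=n-t$ with $t\ge1$, then $\operatorname{dist}(\mathbf y,\operatorname{span}\mathbf K_T)\ge\sigma_04^{-n/t}$.
- **(P3)** The projection of $\mathbf v$ onto $\operatorname{span}(\mathbf K_T,\mathbf f)$ has squared norm at most $C(|T|+1)\ell$.
- **(P4)** If $|T|\le n/2$ and $g\in\operatorname{span}\{k(\cdot,\mathbf x_j):j\in T\}$, then $n\|[g]_M-f\|_\mu^2\lesssim\|\mathbf g-\mathbf f\|^2+(|T|+1)\ell$.

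*Proof of (P1):* The kernel matrix at bandwidth $h\le1$ is the entrywise product of the kernel matrix at bandwidth $1$ and a correlation matrix. By Oppenheim's inequality [17], this product has at least the determinant of its first factor. It therefore suffices to treat $h=1$.

Relabel $T$ as $\{1,\dots,j\}$. Let $\alpha_1<\dots<\alpha_j$ be the first $j$ elements of $\{0,\dots,\lceil j^{1/d}\rceil-1\}^d$ in lexicographic order. Put $V_0=1$ and $V_b=\det(\mathbf x_i^{\alpha_a})_{a,i\le b}$. Keeping only these $j$ terms in the expansion
$$k(\mathbf x,\mathbf z)=e^{-\|\mathbf x\|^2/2}e^{-\|\mathbf z\|^2/2}\sum_\alpha\frac{\mathbf x^\alpha\mathbf z^\alpha}{\alpha!}$$
decreases $\mathbf K_{TT}$ in the semidefinite order. Since $\alpha_a!\le n^{dj^{1/d}}$,
$$\log\det\mathbf K_{TT}\ge2\log|V_j|-dj-dj^{1+1/d}\ell. \tag{10}$$

Let $\theta=1/(2j^{1/d})$. For every complex $\zeta$ we have $\int_0^1|x-\zeta|^{-1/2}dx\le3$. Hölder's inequality over the linear factors then gives $\int_0^1|P|^{-\theta}\le3$ for every monic univariate polynomial $P$ of degree at most $j^{1/d}$.

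Given $\mathbf x_1,\dots,\mathbf x_{b-1}$, the ratio $V_b/V_{b-1}$ is a polynomial in $\mathbf x_b$ whose lexicographically leading term is $\mathbf x_b^{\alpha_b}$, with coefficient one. Its leading coefficient in the first variable is a polynomial of the same kind in the other variables. Integrating one variable at a time bounds the conditional expectation of $|V_b/V_{b-1}|^{-\theta}$ by $3^d\bar\mu$. Hence $\mathbb E|V_j|^{-\theta}\le(3^d\bar\mu)^j$.

By Markov's inequality,
$$\log|V_j|\ge-2j^{1+1/d}\log(3^d\bar\mu n^3)$$
except with probability $n^{-3j}$. There are at most $n^j$ sets of size $j$. A union bound and (10) prove (P1).

*Proof of (P2):* Given the inputs, the projection of $\mathbf y$ onto $(\operatorname{span}\mathbf K_T)^\perp$ is a $t$-dimensional Gaussian vector with covariance $\sigma_0^2\mathbf I$. Its norm is at most $\rho$ with probability at most $(\rho/\sigma_0)^t$. For $\rho=\sigma_04^{-n/t}$ this bound equals $4^{-n}$, and there are $2^n$ sets.

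*Proof of (P3):* Condition on the inputs, use $\Pr(\chi_r^2>x)\le2^{r/2}e^{-x/4}$ with $r\le|T|+1$, and take a union bound. The bounds on $\|\mathbf v\|^2$ follow from the law of large numbers.

*Proof of (P4):* Condition on the inputs indexed by $T$. Apply (8) and (9) to the functions $[g]_M-f$ and the remaining $m\ge n/2$ inputs, with $\rho^2=C(|T|+1)\ell/n$. For large $C$, the failure probability is at most $n^{-3(|T|+1)}$, which permits a union bound. Finally, $|[g]_M-f|\le|g-f|$ pointwise. ∎

From now on we work on the event of Lemma 1. In particular, $\|\mathbf y\|^2\lesssim n$ and $\mathcal L_0\le Cn$.

Put $E=\|\hat{\mathbf f}-\mathbf f\|^2$. By (P3), $2\mathbf v^{\mathsf T}(\hat{\mathbf f}-\mathbf f)\le E/2+C(s+1)\ell$. Since $\mathbf W\succeq\mathbf W^2$, every normalized point satisfies
$$n\tau\ \ge\ \|\mathbf y-\hat{\mathbf f}\|^2\ \ge\ \|\mathbf v\|^2+E/2-C(s+1)\ell. \tag{11}$$

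## Appendix C: Proof of the Sparsity Theorem

We first localize the kernel matrix, then count the active columns, and finally bound the noise variance from below.

### A. Local Rank and Local Volume

Set $C_1=32(1+2C_0)$ and let $L\ge C_1\ell$, so that $n\le e^{L/32}$. The *level-$L$ cells* are the half-open cubes of the grid $h\sqrt L\,\mathbb Z^d$ that meet $[0,1]^d$. There are at most $N_L/L^d$ of them. Each lies in a single level-$4L$ cell, its parent. An index $j$ belongs to a cell if $\mathbf x_j$ does. Put
$$q_L=\big\lfloor\big(L/(C_1\ell)\big)^d\big\rfloor\ge1,\qquad\text{so that}\qquad L^d\lesssim\ell^dq_L.$$

**Lemma 2 (Local rank).** For each level-$L$ cell there is a subspace $U\subseteq\mathbb R^n$ of dimension at most $C_2L^d$ such that $\operatorname{dist}(\mathbf k_j,U)\le e^{-5L}$ for every index $j$ in the cell. Here $C_2$ depends only on $d$.

*Proof:* Let $\mathbf c$ be a corner of the cell and $\mathbf z=(\mathbf x_j-\mathbf c)/h$, so that $\|\mathbf z\|^2\le dL$. For a standard Gaussian $\boldsymbol\xi\in\mathbb R^d$,
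$$k(\mathbf x_i,\mathbf x_j)=\mathbb E\cos\big(\boldsymbol\xi^{\mathsf T}((\mathbf x_i-\mathbf c)/h-\mathbf z)\big).$$
The Taylor polynomial in $\mathbf z$ of degree $r-1$ has error at most
$$\frac{\mathbb E|\boldsymbol\xi^{\mathsf T}\mathbf z|^r}{r!}\le\frac{(2dL)^{r/2}}{\sqrt{r!}}\le\Big(\frac{2edL}r\Big)^{r/2}.$$
For $r=\lceil2e^3dL\rceil$, this is at most $e^{-6L}\le e^{-5L}/\sqrt n$. Let $U$ be spanned by the vectors of Taylor coefficients, one for each of at most $r^d$ monomials. ∎

For a positive definite $n\times n$ matrix $\boldsymbol\Omega$, let
$$B_+(\boldsymbol\Omega)=\sum_i\max\{0,-\log\lambda_i(\boldsymbol\Omega)\}.$$
Call a unit vector $\mathbf a\in\mathbb R^n$ *$(\boldsymbol\Omega,L)$-null* if it has at most two nonzero entries, their indices belong to a single level-$L$ cell, and $\|\boldsymbol\Omega^{1/2}\mathbf K\mathbf a\|^2\le e^{-L}$.

**Lemma 3 (Cost of null vectors).** Consider a family of $(\boldsymbol\Omega,L)$-null vectors with disjoint supports and with at most $q_L$ members in each cell. The family has at most $2^{d+2}B_+(\boldsymbol\Omega)/L$ members.

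*Proof:* Color the cells by the parities of their $d$ grid coordinates, and keep the color containing the most members. Let $m$ be their number and $T$ the union of their supports, so that $|T|\le2m$. It suffices to show that $B_+(\boldsymbol\Omega)\ge mL/4$.

Partition $\mathbf K_{TT}$ into blocks by cell. A diagonal block of size $j\le2q_L$ has trace $j$. By (P1), its log-determinant is at least $-2C_0jL/C_1$. Suppose $r$ of its eigenvalues are below $e^{-L/8}$. Using $\log\lambda\le\lambda$ for the others gives
$$rL/8\le j+2C_0jL/C_1,$$
and hence $r\le j/4$.

Distinct cells of the same color are at distance at least $h\sqrt L$. The off-diagonal blocks together therefore have operator norm at most $ne^{-L/2}$. Since $e^{-L/8}-ne^{-L/2}\ge e^{-L/6}$, Weyl's inequality shows that $\mathbf K_{TT}$ has at most $|T|/4\le m/2$ eigenvalues below $e^{-L/6}$.

The $m$ null vectors are orthonormal. Their span thus contains a subspace of dimension at least $m/2$ on which
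$$\|\mathbf K\mathbf a\|\ge\|\mathbf K_{TT}\mathbf a_T\|\ge e^{-L/6}\|\mathbf a\|.$$
On this subspace,
$$\|\boldsymbol\Omega^{1/2}\mathbf K\mathbf a\|^2\le ne^{-L}\|\mathbf a\|^2\le ne^{-2L/3}\|\mathbf K\mathbf a\|^2\le e^{-L/2}\|\mathbf K\mathbf a\|^2.$$
By the min-max principle, $\boldsymbol\Omega$ has at least $m/2$ eigenvalues not exceeding $e^{-L/2}$. ∎

### B. Counting the Active Columns

**Lemma 4 (Support bound).** Every local minimizer of $\mathcal L$ satisfies (5).

*Proof:* Put $\omega_j=\operatorname{sign}(p_j)\|\mathbf W^{1/2}\mathbf k_j\|$ for $j\in\mathcal S$. Then $\mathbf b_j=\mathbf W^{1/2}\mathbf k_j/\omega_j$ and $\omega_j^2\le n$.

We claim that any $T\subseteq\mathcal S$ within one level-$L$ cell, with $|T|>C_2L^d+1$, supports a $(\mathbf W,L)$-null vector. Suppose it does not. Testing coordinate vectors gives $\omega_j^2>e^{-L}$ for $j\in T$. For distinct $i,j\in T$, the vector with entries $1/\omega_i$ and $-1/\omega_j$ has squared norm at least $2/n$, and $\mathbf W^{1/2}\mathbf K$ maps it to $\mathbf b_i-\mathbf b_j$. Hence $\Delta_{ij}>e^{-L}/n$.

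Let $\mathbf P$ project onto the subspace of Lemma 2. By a dimension count, some nonzero $\mathbf a\in\mathbb R^T$ satisfies
$$\sum_ja_j=0,\qquad\sum_ja_j\mathbf P\mathbf k_j/\omega_j=\mathbf 0.$$
Using (4) for the lower bound and $\mathbf W\preceq\mathbf I$ for the upper bound,
$$\frac{e^{-L}}{6n^2}\|\mathbf a\|^2\le\Big\|\sum_ja_j\mathbf b_j\Big\|^2\le\Big\|\sum_j\frac{a_j}{\omega_j}(\mathbf I-\mathbf P)\mathbf k_j\Big\|^2\le ne^{-9L}\|\mathbf a\|^2.$$
This contradicts $n\le e^{L/32}$ and proves the claim.

Call a level-$L$ cell *crowded* if it holds more than $(C_2+3)L^d$ indices of $\mathcal S$. Applying the claim repeatedly, and removing at most two indices each time, produces $q_L$ null vectors with disjoint supports in every crowded cell. Since $B_+(\mathbf W)=B$, Lemma 3 shows that at most $2^{d+2}B/(Lq_L)$ level-$L$ cells are crowded.

Now let $L_i=4^iL$ for $i\ge0$. The uncrowded level-$L$ cells hold at most $(C_2+3)N_L$ active indices in total. No cell is crowded at sufficiently high levels. Every other active index therefore lies, for some $i$, in a crowded level-$L_i$ cell whose parent is uncrowded. Such a cell holds at most $(C_2+3)(4L_i)^d$ active indices. Consequently,
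$$s\lesssim N_L+\sum_{i\ge0}\frac{BL_i^d}{L_iq_{L_i}}\lesssim N_L+\frac{\ell^dB}L.\qquad∎$$

We will often use the level $L_*=\ell^{d+3}$. Since $d(d+3)=\kappa-2$, Assumption 1 gives
$$N_{L_*}\lesssim\ell^{\kappa-2}h^{-d}\le n/\ell^2. \tag{12}$$

### C. Lower Bound on the Noise Variance

**Lemma 5 (No collapse).** Every normalized point with $\mathcal L\le\mathcal L_0+An$ has $\tau\ge n^{-4}$.

*Proof:* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\boldsymbol\Sigma$. We first bound them from below.

By the volume sampling theorem [18], every matrix $\mathbf F$ has $r$ columns whose span, with projection $\mathbf P$, satisfies
$$\|(\mathbf I-\mathbf P)\mathbf F\|_{\rm F}^2\le(r+1)\sum_{i>r}\sigma_i(\mathbf F)^2,$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Apply this to $\mathbf F=\mathbf K\boldsymbol\Gamma^{1/2}$ with $r=n-t$. We obtain a set $T$ of size $n-t$ such that the projection $\mathbf P$ onto $\operatorname{span}\mathbf K_T$ satisfies $\|(\mathbf I-\mathbf P)\mathbf F\|_{\rm F}^2\le n^2(\lambda_t-\tau)$.

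For $\mathbf z=(\mathbf I-\mathbf P)\mathbf y$, it follows that $\mathbf z^{\mathsf T}\boldsymbol\Sigma\mathbf z\le n^2\lambda_t\|\mathbf z\|^2$. By the Cauchy–Schwarz inequality and normalization,
$$\|\mathbf z\|^4=(\mathbf z^{\mathsf T}\mathbf y)^2\le(\mathbf z^{\mathsf T}\boldsymbol\Sigma\mathbf z)(\mathbf y^{\mathsf T}\mathbf Q\mathbf y)\le n^3\lambda_t\|\mathbf z\|^2.$$
Property (P2) now gives
$$\lambda_t\ge\sigma_0^2n^{-3}16^{-n/t}. \tag{13}$$
Thus $\sum_t\max\{0,-\log\lambda_t\}\lesssim n\ell$. Since $\sum_t\log\lambda_t=\mathcal L-n\le Cn$, we conclude that $B_+(\mathbf Q)\lesssim n\ell$.

Next we construct a subspace $U_*$ of dimension $o(n)$ such that
$$\gamma_j\operatorname{dist}(\mathbf k_j,U_*)^2\le e^{-6L_*}\qquad\text{for all }j. \tag{14}$$
Start with the sum of the subspaces of Lemma 2 over all level-$L_*$ cells. This sum has dimension at most $C_2N_{L_*}$, and it gives (14) whenever $\gamma_j<e^{L_*}$.

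For $i\ge0$, put $L_i=4^iL_*$ and consider the indices with $e^{L_i}\le\gamma_j<e^{4L_i}$. Because $\boldsymbol\Sigma\succeq\gamma_j\mathbf k_j\mathbf k_j^{\mathsf T}$, we have $G_{jj}\le1/\gamma_j$. The coordinate vectors of these indices are therefore $(\mathbf Q,L_i)$-null. If a level-$L_i$ cell $J$ holds $m_J$ of them, Lemma 3 gives
$$\sum_J\min\{m_J,q_{L_i}\}\lesssim n\ell/L_i.$$
If $m_J<q_{L_i}$, add these $m_J$ columns to $U_*$. Otherwise add the subspace of Lemma 2 for $J$. In either case (14) holds for these indices, and the dimension increases by at most $C\ell^d\min\{m_J,q_{L_i}\}$. Summing over cells and levels and using (12),
$$\dim U_*\lesssim N_{L_*}+n\ell^{d+1}/L_*\lesssim n/\ell^2.$$

By (14), every unit vector $\mathbf z\perp U_*$ has $\mathbf z^{\mathsf T}\boldsymbol\Sigma\mathbf z\le\tau+ne^{-6L_*}$. The min-max principle and (13) give
$$\tau+ne^{-6L_*}\ge\lambda_{\lceil n/2\rceil}\ge\sigma_0^2n^{-3}/256,$$
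which implies $\tau\ge n^{-4}$ for large $n$. ∎

### D. Completion of the Proof of Theorem 1

At a normalized point with $\mathcal L\le\mathcal L_0+An$, Lemma 5 and (3) give $n^{-4}\le\tau\le\|\mathbf y\|^2/n$ and $B\lesssim n\ell$. Also $\gamma_j\le\tau e^B$, because $\|\mathbf k_j\|\ge1$. These points form a nonempty compact set. Normalization never increases $\mathcal L$, so a global minimizer exists.

At an admissible point, Lemma 4 with $L=L_*$, together with (12), gives $s\lesssim n/\ell^2$. Then (11) gives $\tau\ge\sigma_0^2/4$, and (3) improves the complexity bound to $B\lesssim n$. For fixed $h$, taking $L=C_1\ell(1+B)^{1/(d+1)}$ in (5) gives (6). ∎

## Appendix D: Proof of Consistency

Consider an admissible point, with residual $\mathbf e=\mathbf y-\hat{\mathbf f}=\tau\mathbf Q\mathbf y$. By (2) and $\mathbf Q\preceq\tau^{-1}\mathbf I$,
$$|\mathbf k_j^{\mathsf T}\mathbf e|\le\sqrt\tau\,\|\mathbf k_j\|\qquad\text{for all }j.$$
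Moreover, $\hat{\mathbf f}^{\mathsf T}\mathbf e=\mathbf y^{\mathsf T}(\mathbf I-\mathbf W)\mathbf W\mathbf y\ge0$. Expanding $\|\mathbf e+(\hat{\mathbf f}-\mathbf K\mathbf w)\|^2$ therefore gives, for every $\mathbf w$,
$$\|\mathbf e\|^2\le\|\mathbf y-\mathbf K\mathbf w\|^2+2\sqrt\tau\sum_j|w_j|\,\|\mathbf k_j\|. \tag{15}$$

Fix a bounded measurable function $\varphi$, and set
$$w_j=\frac{\varphi(\mathbf x_j)}{nh^d},\qquad (\mathcal T_h\varphi)(\mathbf x)=h^{-d}\int k(\mathbf x,\mathbf z)\varphi(\mathbf z)\,d\mu(\mathbf z).$$
The density bound shows that $\mathcal T_h\varphi$ is bounded uniformly in $h$ and that $\mathbb E\|\mathbf k_j\|^2\lesssim nh^d$. Hence
$$\mathbb E\sum_j|w_j|\,\|\mathbf k_j\|=O\big(n/\sqrt{nh^d}\big)=o(n).$$
Given $\mathbf x_i$, the entry $(\mathbf K\mathbf w)_i$ estimates $(\mathcal T_h\varphi)(\mathbf x_i)$ with bias and variance $O(1/(nh^d))$. It follows that
$$n^{-1}\|\mathbf f-\mathbf K\mathbf w\|^2=\|f-\mathcal T_h\varphi\|_\mu^2+o_{\rm P}(1).$$
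The noise is independent of the inputs, so $\mathbf v^{\mathsf T}(\mathbf f-\mathbf K\mathbf w)=o_{\rm P}(n)$. Combining (11), (15), and Theorem 1 gives
$$\frac E{2n}-\frac C\ell\ \le\ \frac{\|\mathbf e\|^2-\|\mathbf v\|^2}n\ \le\ \|f-\mathcal T_h\varphi\|_\mu^2+o_{\rm P}(1), \tag{16}$$
where the last term does not depend on the admissible point.

It remains to choose $\varphi$. By a subsequence argument, we may assume that $h\to h_0\in[0,1]$.

- If $h_0>0$, then $\mathcal T_h\varphi\to\mathcal T_{h_0}\varphi$ uniformly. The operator $\mathcal T_{h_0}$ is injective on $L^2(\mu)$ because the Fourier transform of a Gaussian is positive.
- If $h_0=0$, then $\mathcal T_h\varphi\to\mathcal T_0\varphi:=(2\pi)^{d/2}\mu'\varphi$ in $L^2(d\mathbf x)$, and hence in $L^2(\mu)$. This multiplication operator is also injective on $L^2(\mu)$.

In both cases $\mathcal T_{h_0}$ is bounded, self-adjoint, and injective, so its range is dense. Bounded functions are dense in $L^2(\mu)$. We can therefore choose a bounded $\varphi$ that makes $\lim\|f-\mathcal T_h\varphi\|_\mu$ arbitrarily small.

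By (16), $E/n\to0$ and $\|\mathbf e\|^2/n\to\sigma_0^2$ in probability, uniformly over admissible points. Property (P4) and $s\lesssim n/\ell^2$ give the claim for $\mathcal R$. Finally, (2) and (3) give
$$n\tau=\|\mathbf e\|^2+\tau\sum_j\gamma_jp_j^2=\|\mathbf e\|^2+\tau\operatorname{tr}(\mathbf I-\mathbf W).$$
Since $0\le\operatorname{tr}(\mathbf I-\mathbf W)\le s=o(n)$, the claim for $\tau$ follows. ∎

## Appendix E: Proofs of the Convergence Rates

### A. Oracle Inequality

We compare a competitive point with the normalized common-variance model whose ratio of prior variance to noise variance is $t=e^{4\Lambda}$. For this model, put
$$\mathbf W_*=(\mathbf I+t\mathbf K^2)^{-1},\qquad B_*=-\log\det\mathbf W_*.$$

The minimum-norm interpolant of $u$ at the inputs has squared norm $\mathbf u^{\mathsf T}\mathbf K^{-1}\mathbf u\le\|u\|_{\mathcal H}^2$. Therefore
$$\mathbf u^{\mathsf T}\mathbf W_*\mathbf u\le\|u\|_{\mathcal H}^2\sup_{\lambda>0}\frac\lambda{1+t\lambda^2}=\frac{\|u\|_{\mathcal H}^2}{2\sqrt t}\le n^{-2}.$$
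The vector $\mathbf f-\mathbf u$ is independent of $\mathbf v$. With high probability, therefore, $2\mathbf v^{\mathsf T}(\mathbf f-\mathbf u)\le\|\mathbf f-\mathbf u\|^2+C\ell$. On this event,
$$\mathbf y^{\mathsf T}\mathbf W_*\mathbf y\le\big(\|\mathbf y-\mathbf u\|+n^{-1}\big)^2\le\|\mathbf v\|^2+C\big(n\|f-u\|_\infty^2+\ell\big). \tag{17}$$

By Lemma 2 at level $\Lambda$, the matrix $\mathbf K$ is within Frobenius distance $\sqrt n\,e^{-5\Lambda}$ of a matrix of rank at most $C_2N_\Lambda$. Its eigenvalues are at most $n$, so
$$B_*\le C_2N_\Lambda\log(1+tn^2)+tne^{-10\Lambda}\lesssim\Lambda N_\Lambda. \tag{18}$$

Let $\Phi$ denote the right side of (7). By (3), (17), and (18), every competitive point satisfies
$$B+n\log\frac{n\tau}{\|\mathbf v\|^2}\ \le\ B_*+n\log\frac{\mathbf y^{\mathsf T}\mathbf W_*\mathbf y}{\|\mathbf v\|^2}\ \le\ C\Phi.$$
By (11), $n\tau/\|\mathbf v\|^2\ge1+z_1-z_2$, where
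$$z_1=\frac{E}{2\|\mathbf v\|^2},\qquad z_2=\frac{C(s+1)\ell}{\|\mathbf v\|^2}.$$
Here $z_1\le C$ because $\|\hat{\mathbf f}\|\le\|\mathbf y\|$, and $z_2\le1/2$ by Theorem 1. In this range, $\log(1+z_1-z_2)\ge cz_1-2z_2$. Hence
$$B+E\lesssim\Phi+s\ell.$$

Taking $L=L_*$ in (5) and using (12) gives $s\ell\lesssim\ell^{\kappa-1}h^{-d}+B/\ell^2$. The term $B/\ell^2$ is absorbed into the left side, so $B+E+s\ell\lesssim\Phi$. Property (P4) completes the proof of Proposition 2. ∎

### B. Upper Bounds

For Theorem 3(a) we use a convolution approximation, as in [9]. Extend $f$ to a compactly supported function on $\mathbb R^d$ with Hölder norm $O(M)$. Let $\psi$ be a real Schwartz function whose Fourier transform equals one near the origin and vanishes outside the unit ball. Put $u=f*(h^{-d}\psi(\cdot/h))$.

All nonconstant moments of $\psi$ vanish, so Taylor's theorem gives $\|f-u\|_\infty\lesssim h^\beta$. The Fourier transform $\tilde u$ of $u$ vanishes for $\|\boldsymbol\omega\|>1/h$. Thus
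$$\|u\|_{\mathcal H}^2=c\,h^{-d}\int|\tilde u(\boldsymbol\omega)|^2e^{h^2\|\boldsymbol\omega\|^2/2}d\boldsymbol\omega\lesssim h^{-d}.$$
Consequently $\Lambda\lesssim\ell$ and $\Phi\lesssim nh^{2\beta}+\ell^\kappa h^{-d}$. This proves (a).

Now fix $h$. By Jackson's theorem [19], for each $D\ge1$ there is a polynomial $P$ of degree at most $D$ in each variable that approximates $e^{\|\mathbf x\|^2/2h^2}f$ uniformly on the cube with error $O(D^{-\beta})$. If $f$ is analytic near the cube, Bernstein's theorem [19] gives error $O(e^{-cD})$.

Put $u=e^{-\|\mathbf x\|^2/2h^2}P$. The polynomial $P$ is bounded on the cube uniformly in $D$, so its coefficients are at most $C^D$ in absolute value. The functions
$$e^{-\|\mathbf x\|^2/2h^2}(\mathbf x/h)^\alpha/\sqrt{\alpha!}$$
are orthonormal in $\mathcal H$ [20, Sec. 4.4]. Hence $\log(1+\|u\|_{\mathcal H})\lesssim D\log(D+1)$. For $D\le n$ this gives $\Lambda\lesssim D\ell$ and
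$$\Phi\lesssim n\|f-u\|_\infty^2+(D\ell)^{d+1}+\ell^\kappa.$$

For (b), take $D=\lceil n^{1/(2\beta+d+1)}\rceil$. Then $\Phi\lesssim(D\ell)^{d+1}$, which gives the risk bound. Substituting $B\lesssim\Phi$ into (6) gives $s\lesssim\ell^{2d}D^d$.

For (c), take $D=\lceil C\ell\rceil$ with $C$ large. Then $\Phi\lesssim\ell^{2d+2}+\ell^\kappa\lesssim\ell^\kappa$. ∎

### C. Lower Bounds

Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$. For an integer $D\le n$ with $D\to\infty$, consider the functions
$$cD^{-\beta}\sum_{\mathbf m\in\{0,\dots,D-1\}^d}\epsilon_{\mathbf m}\,\psi(D\mathbf x-\mathbf m),\qquad\epsilon_{\mathbf m}\in\{0,1\}.$$
They belong to $\mathcal F_\beta$ when $c$ is small. By the Varshamov–Gilbert bound [21, Lemma 2.9], there are at least $2^{D^d/8}$ binary vectors at pairwise Hamming distance at least $D^d/8$. The corresponding functions form a family $\mathcal P_D$ whose pairwise $L^2(\mu)$ distances exceed $4\rho$, where $\rho=c'D^{-\beta}$.

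Let $s_0$ be an integer with $(s_0+1)\ell=o(D^d)$. Let $\mathcal G$ be the class of truncated linear combinations of at most $s_0$ kernels centered at the inputs. By (8), for every value of the inputs, $\mathcal G$ is covered by $\exp(C(s_0+1)\ell)$ balls of radius $\rho$ in $L^2(\mu)$. Each center is within distance $2\rho$ of at most one member of $\mathcal P_D$. The fraction of $\mathcal P_D$ within distance $\rho$ of $\mathcal G$ is therefore $o(1)$, uniformly in the inputs. Averaging over the inputs yields a deterministic $f\in\mathcal P_D$ such that, with high probability,
$$\inf_{g\in\mathcal G}\|g-f\|_\mu>\rho. \tag{19}$$
We apply this twice, with $D_0=n^{1/(2\beta+d+1)}$.

For the risk bound, take $D=\lceil\ell^3D_0\rceil$. For any $f\in\mathcal P_D$, Proposition 2 with $u=0$ gives, with high probability,
$$B\lesssim nD^{-2\beta}+\ell^\kappa\lesssim D_0^{d+1}$$
at every competitive point. By (6), $s\le s_0:=\lceil C\ell^dD_0^d\rceil$. Since $(s_0+1)\ell=o(D^d)$, we may choose $f_n$ to satisfy (19). Then $[\hat f]_M\in\mathcal G$, and hence
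$$\mathcal R>\rho^2\gtrsim\ell^{-6\beta}D_0^{-2\beta}.$$

For the bound on $s$, take $D=\lfloor\ell^{-\kappa/\beta}D_0\rfloor$ and $s_0=\lfloor D^d/\ell^2\rfloor$, and choose $g_n$ to satisfy (19). Now $\rho^2\gtrsim\ell^{2\kappa}D_0^{-2\beta}$, so Theorem 3(b) gives $\mathcal R<\rho^2$ at every competitive point with high probability. Therefore $[\hat f]_M\notin\mathcal G$, and
$$s>s_0\ge\ell^{-C}D_0^d.$$
This proves Theorem 4. ∎
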